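# The number of reduced systems needed to solve a strongly monotone equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Active set methods for bound constrained monotone equations, such as that of Yu and Li, replace the Newton system by a smaller one. We study how fast such a method can be. It may access the map only through function values and exact solutions of shifted subsystems that omit at least $m$ of the $n$ variables, all chosen adaptively. Consider affine strongly monotone maps with condition number $\kappa\ge2$ and a zero in the unit ball, on a box containing that ball. For accuracy $\varepsilon\le1/2$, the optimal deterministic number of calls is $\Theta(\min\{m,\kappa\log(1/\varepsilon)\})$. The optimal randomized number is $\Theta(\chi\log(1/\varepsilon))$ with $\chi=\kappa\sqrt{m/n}$, provided that $\chi\ge C$, $\varepsilon\le1/\chi$ and $m\ge C\kappa^6\log^2(1/\varepsilon)$ for an absolute constant $C$. In this range, reduced systems save only a constant factor over function values for deterministic methods, and a factor of order $\sqrt{n/m}$ if the omitted variables are drawn at random. The randomized upper bound also holds for nonlinear maps whose subsystems are solved exactly.

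**Keywords:** monotone equations; active set; reduced Newton system; lower complexity bound; randomized algorithm

**Mathematics Subject Classification:** 65K05, 65H10, 68Q17, 90C60

## 1. Introduction

We are concerned with the problem

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n: l_i\le x_i\le u_i,\ i=1,\dots,n\},\tag{1.1}$$

where the bounds may be infinite and, for all $x,y\in\mathbb R^n$,

$$\langle F(x)-F(y),x-y\rangle\ge\sigma\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.\tag{1.2}$$

Here $\sigma>0$, and $\kappa=L/\sigma$ is the condition number.

An active set method splits the indices into a set $\mathcal A$ and its complement $\mathcal I$, and solves a system only in the variables of $\mathcal I$. Kanzow [2] moves the variables of $\mathcal A$ to their bounds and solves

$$F'(x)_{\mathcal{II}}d_{\mathcal I}=-F_{\mathcal I}(x)-F'(x)_{\mathcal{IA}}d_{\mathcal A}.\tag{1.3}$$

Yu and Li [1] take $d_{\mathcal A}$ proportional to $-F_{\mathcal A}(x)$ and solve, possibly inexactly,

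$$(B_{\mathcal{II}}+\mu E)d_{\mathcal I}=-F_{\mathcal I}(x)\tag{1.4}$$

with a quasi-Newton matrix $B$. They obtain global convergence for monotone maps from the hyperplane projection of Solodov and Svaiter [3]. They present the smaller system as the source of efficiency on large problems, and leave open the local behaviour under an error bound.

We ask how far this design can be improved. Suppose that $B$ is the exact Jacobian and that the index rule, the shift and the rest of the iteration are arbitrary, but that every system still omits at least $m$ variables. On an affine problem one full Newton system gives the solution, and (1.2) gives a global error bound. How many reduced systems are needed?

Put $\chi=\kappa\sqrt{m/n}$. For affine maps with a zero in the unit ball, Theorem 4.7 shows that the optimal deterministic and randomized numbers for accuracy $\varepsilon$ are

$$T_{\rm det}=\Theta\big(\min\{m,\ \kappa\log(1/\varepsilon)\}\big),\qquad T_{\rm ran}=\Theta\big(\chi\log(1/\varepsilon)\big).$$

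The first formula holds for $\kappa\ge2$ and $\varepsilon\le1/2$. The second holds for $\chi\ge C$, $\varepsilon\le1/\chi$ and $m\ge C\kappa^6\log^2(1/\varepsilon)$.

The lower bounds treat the subsystem solver as a black box: the method does not read Jacobian entries or apply the transposed Jacobian. They also assume that $\Omega$ contains the unit ball, so that the bounds do not disclose components of the solution.

Deterministic lower bounds for matrix–vector products go back to Nemirovsky [4]; see also Park and Ryu [5] for contractions. Our deterministic proof is an adversary argument of this kind, in which each new direction is placed on the omitted variables. Randomized lower bounds for products were proved by Braverman et al. [6] and by Dereziński, Epperly and Meyer [7], and for proximal oracles of finite sums by Woodworth and Srebro [8]. These models do not allow solves with principal submatrices. The "hidden Haar theorem" of [7] says that the unseen part of a random orthogonal matrix stays uniform after a product. This fails after a solve, and Lemma 4.4 gives the law that replaces it.

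The closest upper bounds concern block Gauss–Seidel for symmetric positive definite matrices. Tu et al. [9] show that random blocks can be much better than a fixed partition. An estimate of Qu et al., quoted as (5) in [9], gives $O((1+\kappa m/n)\log(1/\varepsilon))$ solves in the energy norm when $m\le n/2$. Our results show that without symmetry the correct factor is $\sqrt{m/n}$ instead of $m/n$.

Section 2 defines the class of methods and a randomized algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $E$ for the identity and $\mathbb E$ for expectation. The letters $c,C$ denote positive absolute constants whose values may change.

## 2. Algorithm

Fix $1\le m\le n$ and put $a=m/n$. A *call* specifies a set $\mathcal A$ with $|\mathcal A|\ge m$, a shift $\mu\ge0$ and a vector $r\in\mathbb R^n$. It returns $z$ and $F(z)$, where

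$$z_{\mathcal A}=r_{\mathcal A},\qquad F_{\mathcal I}(z)+\mu z_{\mathcal I}=r_{\mathcal I}.\tag{2.1}$$

By (1.2), $z$ exists and is unique. A call with $\mathcal I=\emptyset$ is a function evaluation. For affine $F$, (2.1) is a linear system with matrix $F'_{\mathcal{II}}+\mu E$. In that case (1.3) takes one call, and so does (1.4) with $B=F'$.

A *method* knows $\sigma$, $L$ and $\Omega$. It chooses each call, and finally an output $\hat x$, as a measurable function of the earlier answers. A randomized method may also use a random seed. The calls need not be feasible, and all other computation is free. In particular, quasi-Newton updates of every kind are allowed.

Let $\Omega$ contain the unit ball, and consider all affine $F$ satisfying (1.2) whose zero $x^*$ has $\|x^*\|\le1$. We define $T_{\rm det}$ as the least number of calls with which a deterministic method guarantees $\|\hat x-x^*\|\le\varepsilon$ on this class. We define $T_{\rm ran}$ in the same way for randomized methods that succeed with probability at least $2/3$ on every instance. Multiplying $F$ by a known positive constant changes neither number.

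The following algorithm attains the optimal order when $a\le1/100$, in the range stated in the introduction.

**Algorithm 2.1** (Random active set method)

(S.0) Set $x^{-1}=x^0=0$, $\mu=10L\sqrt a$ and $k=0$.

(S.1) Draw $\mathcal A$ uniformly among the sets of $m$ indices, independently of the past.

(S.2) Compute $x^{k+1}$ from
$$x^{k+1}_{\mathcal A}=2x^k_{\mathcal A}-x^{k-1}_{\mathcal A},\qquad F_{\mathcal I}(x^{k+1})+\mu(x^{k+1}-x^k)_{\mathcal I}=0.$$

(S.3) Set $k:=k+1$. If the budget of calls is spent, return the projection $P_\Omega(x^k)$. Otherwise go to (S.1).

Each iteration makes one call. The omitted variables repeat their previous displacement, and the others take a proximal step. We analyse it as an inexact proximal point method [10].

## 3. Convergence

In this section $F$ may be nonlinear.

**Assumption.** (A1) $F$ satisfies (1.2). (A2) Its zero $x^*$ belongs to $\Omega$, and $\|x^*\|\le1$.

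Let $J(x)$ be the solution $z$ of $F(z)+\mu(z-x)=0$, and put
$$h^k=x^k-J(x^k),\qquad e^k=x^{k+1}-J(x^k).$$

**Lemma 3.1.** *Suppose that (A1) holds and $a\le1/100$. Conditionally on $x^0,\dots,x^k$,*
$$\mathbb E\|e^k\|^2\le\tfrac1{25}\|2x^k-x^{k-1}-J(x^k)\|^2.$$

*Proof.* The map $\Psi(z)=F(z)+\mu(z-x^k)$ vanishes at $J(x^k)$, and $\Psi_{\mathcal I}(x^{k+1})=0$. Hence
$$\mu\|e^k\|^2\le\langle\Psi(x^{k+1}),e^k\rangle=\langle\Psi_{\mathcal A}(x^{k+1}),e^k_{\mathcal A}\rangle\le(L+\mu)\|e^k\|\,\|e^k_{\mathcal A}\|.$$
We have $e^k_{\mathcal A}=(2x^k-x^{k-1}-J(x^k))_{\mathcal A}$, and each index lies in $\mathcal A$ with probability $a$. The claim follows from $(1+L/\mu)\sqrt a=\sqrt a+1/10\le1/5$. □

**Theorem 3.2.** *Suppose that (A1) and (A2) hold and $a\le1/100$. Then Algorithm 2.1 satisfies*
$$\mathbb E\|P_\Omega(x^k)-x^*\|^2\le2(1+10\chi)^2\Big(1-\frac1{17\max\{1,\chi\}}\Big)^k.$$

*Proof.* Put
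$$\Delta=h^{k+1}-h^k,\qquad D=J(x^{k+1})-J(x^k)=e^k-h^{k+1},\qquad \nu=\frac\sigma\mu=\frac1{10\chi}.$$
Since $F(J(x^k))=\mu h^k$, strong monotonicity gives $\langle\Delta,D\rangle\ge\nu\|D\|^2$. Therefore
$$\|h^{k+1}\|^2-\|h^k\|^2=2\langle\Delta,e^k-D\rangle-\|\Delta\|^2\le2\|e^k\|^2-\tfrac12\|\Delta\|^2-2\nu\|D\|^2.$$
Also $2x^{k+1}-x^k-J(x^{k+1})=\Delta+e^k$, so Lemma 3.1 gives
$$\mathbb E\|e^{k+1}\|^2\le\tfrac2{25}\,\mathbb E\big(\|\Delta\|^2+\|e^k\|^2\big).$$
For $\Phi_k=\mathbb E(\|h^k\|^2+4\|e^k\|^2)$ we obtain
$$\Phi_k-\Phi_{k+1}\ge\mathbb E\Big(\tfrac{42}{25}\|e^k\|^2+\tfrac9{50}\|\Delta\|^2+2\nu\|D\|^2\Big).$$
On the other hand, $h^k=e^k-D-\Delta$ implies
$$\Phi_k\le\mathbb E\big(7\|e^k\|^2+3\|\Delta\|^2+3\|D\|^2\big).$$
Comparing coefficients gives $\Phi_k-\Phi_{k+1}\ge\Phi_k/(17\max\{1,\chi\})$.

Monotonicity gives $\langle h^0,J(0)-x^*\rangle\ge0$, so $\|h^0\|\le\|x^*\|\le1$. Lemma 3.1 then gives $\Phi_0\le29/25$. Finally, $\sigma\|J(x^k)-x^*\|\le\mu\|h^k\|$, so $\|x^k-x^*\|\le(1+10\chi)\|h^k\|$. The projection does not increase this distance. □

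We also need two standard deterministic bounds.

**Lemma 3.3.** *Under (A1) and (A2), accuracy $\varepsilon\le1/2$ can be reached with $O(\kappa\log(1/\varepsilon))$ evaluations. If $F$ is affine, $m+1$ calls give $x^*$ exactly.*

*Proof.* The extragradient step [11] is $z=x-F(x)/(2L)$, $x^+=x-F(z)/(2L)$. It satisfies $\|x^+-z\|\le\|x-z\|/2$, and hence
$$\begin{aligned}\|x^+-x^*\|^2&=\|x-x^*\|^2-L^{-1}\langle F(z),z-x^*\rangle+\|x^+-z\|^2-\|x-z\|^2\\&\le\|x-x^*\|^2-\kappa^{-1}\|z-x^*\|^2-\tfrac34\|x-z\|^2\le\Big(1-\frac3{8\kappa}\Big)\|x-x^*\|^2.\end{aligned}$$

For the second claim, fix $\mathcal A$ of size $m$, and take $\mu=0$ and $r_{\mathcal I}=0$. Then $(z,F(z))$ is an affine function of $r_{\mathcal A}\in\mathbb R^m$, which $m+1$ calls determine. Its range contains $(x^*,0)$. □

## 4. Lower bounds

We use two families of affine problems. The first is for deterministic methods.

**Problem 1.** Let $q=(\kappa-1)/(\kappa+1)$ and
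$$F(x)=x-qQx-b,\qquad\|Q\|\le1.$$
This map satisfies (1.2) with $\sigma=1-q$ and $L=1+q$.

**Theorem 4.1.** *Let $\kappa>1$ and $2k+2\le m$, and let $\Omega$ contain the unit ball. For every deterministic method with $k$ calls there is an instance of Problem 1 with $\|x^*\|=1$ and*
$$\|\hat x-x^*\|\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{k+1}.$$

*Proof.* Put $\beta=\sqrt{1-q^2}$ and $b=\beta v_0$, where $v_0$ is a unit vector. We construct matrices $Q_j=\sum_{i=1}^jv_iw_i^T$, with associated maps $F_j$, starting from $Q_0=0$.

Given the $j$th call, with omitted set $\mathcal A_j$, let $z^j$ solve (2.1) for $F_{j-1}$. Choose a unit vector $w_j\perp w_1,\dots,w_{j-1}$ such that $z^j\in\operatorname{span}(w_1,\dots,w_j)$. Then choose a unit vector $v_j$ supported on $\mathcal A_j$ and orthogonal to $v_0,\dots,v_{j-1},w_1,\dots,w_j$. This is possible because $2j<m$. Answer with $z^j$ and $F_j(z^j)$.

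The values of $F_j-F_{j-1}$ are supported on $\mathcal A_j$, so this answer is correct for $F_j$. It remains correct when we add to $Q_j$ any term $vw^T$ with $w\perp w_1,\dots,w_j$.

After $k$ calls let $y$ be the zero of $F_k$, and define
$$\theta_j=\langle w_j,y\rangle,\qquad p_j=b+\sum_{i=1}^j\theta_i(qv_i-w_i).$$
Since $y=b+q\sum_i\theta_iv_i$ and $v_i\perp w_j$ for $i\ge j$, we have $\theta_j=\langle w_j,p_{j-1}\rangle$. Moreover, $v_j$ is orthogonal to $p_{j-1}$ and $w_j$. Thus
$$\|p_j\|^2=\|p_{j-1}\|^2-\beta^2\theta_j^2\ge q^2\|p_{j-1}\|^2.$$
It follows that $\tau=\|p_k\|/\beta$ satisfies $\tau\ge q^k$ and $\sum_j\theta_j^2=1-\tau^2$. Also, $p_k=y-\sum_j\theta_jw_j$ is orthogonal to every $w_j$.

As $n\ge2k+2$, there is a unit vector $u$ orthogonal to all the $v_j$ and $w_j$. Put
$$w^\pm=p_k/\tau\pm qu,\qquad Q^\pm=Q_k\pm u(w^\pm)^T,\qquad x^\pm=y\pm q\tau u.$$
Each $w^\pm$ is a unit vector orthogonal to $w_1,\dots,w_k$. Hence $\|Q^\pm\|=1$, and both matrices are consistent with all the answers. Since $\langle w^\pm,x^\pm\rangle=\tau$, the corresponding zeros are $x^\pm$, and
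$$\|x^\pm\|^2=\beta^2+q^2(1-\tau^2)+q^2\tau^2=1.$$
The output is at distance at least $q\tau\ge q^{k+1}$ from one of them. □

**Remark 4.2.** The rule of [1] omits the variables within $\min\{\delta_0,c_0\|F(x^k)\|^{1/2}\}$ of a bound, where $\delta_0,c_0>0$ are parameters. Rescale the unit ball to radius $R$, put $l_i=-R$ for $i\le m$, and let all other bounds be infinite. The projection step of [1] does not increase the distance to $x^*$. Starting from $0$, we therefore have $x_i^k-l_i\le3R$ for $i\le m$. If $3R\le\delta_0$ and $9R\le c_0^2\sigma\varepsilon$, the rule omits exactly these $m$ variables as long as $\|x^k-x^*\|\ge\varepsilon R$. So Theorem 4.1 limits that algorithm even with exact Jacobians, an error bound and an arbitrarily small initial error.

The adversary above must know the omitted sets, so it cannot be used against randomized methods. For them we take $Q$ to be a random orthogonal matrix.

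We use the following concentration inequality [12, Theorem 5.17]. If $d\ge3$, $U$ is uniform on either component of $O(d)$, and $f$ is 1-Lipschitz in the Frobenius norm, then
$$\mathbb P\big(|f(U)-\mathbb Ef(U)|\ge t\big)\le2e^{-cdt^2}.\tag{4.1}$$
Consequently $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{Cs^2/d}$. Applied to the first column of $U$, (4.1) also holds on the unit sphere.

Let $X,Y$ be Euclidean spaces of equal dimension, and let $Q:X\to Y$ be a linear isometry. Fix $q\in(0,1)$ and put $\delta=1-q$. A *loop* is a pair $(g,S)$, where $g\in X$ and $S:Y\to X$ is linear with $\|S\|\le q$. Its *solution* is the unique $w$ such that
$$w=g+SQw.$$
Given unit vectors $u\in X$ and $v\in Y$, put $X'=u^\perp$ and $Y'=v^\perp$. Let
$$\Pi x=x-\frac{\langle u,x\rangle}{1-\langle u,Sv\rangle}(u-Sv)$$
be the projection onto $X'$ along $u-Sv$. The *deflation* of the loop by $(u,v)$ is $(g',S')=(\Pi g,\Pi S|_{Y'})$.

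**Lemma 4.3.**

*(i) We have $\|S'\|\le q$ and $\|S'\|_F^2\le\|S\|_F^2+1$. Moreover, $S'=S$ on a subspace of $Y'$ of codimension at most two in $Y$.*

*(ii) Suppose that $Qu=v$, and let $Q'=Q|_{X'}$. The solution $w'$ of the deflated loop for $Q'$ is the orthogonal projection of $w$ onto $X'$. The pair $(w,Qw)$ is determined by $g,S,u,v$ and $(w',Q'w')$.*

*Proof.* For $\xi\in Y'$ there is a scalar $\theta$ with $S(\xi+\theta v)=S'\xi+\theta u$. Hence $\|S'\xi\|^2+\theta^2\le q^2(\|\xi\|^2+\theta^2)$, which gives $\|S'\|\le q$. If $\langle u,S\xi\rangle=0$, then $S'\xi=S\xi$. This condition defines a subspace of codimension at most one in $Y'$, and the rest of (i) follows.

For (ii), write $w=w'+\theta u$ with $w'\perp u$. The loop equation becomes
$$w'+\theta(u-Sv)=g+SQ'w'.$$
Applying $\Pi$ gives $w'=g'+S'Q'w'$. Taking the inner product with $u$ determines $\theta$. □

The next lemma describes what one solve reveals about $Q$. For $S=0$ it is one step of the hidden Haar theorem of [7].

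**Lemma 4.4.** *Let $\dim X\ge4$ and $g\ne0$, let $Q$ be uniformly distributed, and put $v=Qw/\|w\|$.*

*(i) Both $t=\|w\|$ and $u=w/\|w\|$ are functions of $v$. The isometries that produce the value $v$ are exactly those with $Qu(v)=v$.*

*(ii) The vector $v$ is uniform on the unit sphere of $Y$. Given $v$, the isometry $Q':X'\to Y'$ has density $Z=\det(E-Q'S')$ with respect to the uniform law.*

*(iii) Under the uniform law of $Q'$, we have $(\mathbb EZ^s)^{1/s}\le2e^{Cs/\delta^2}$ for all $s\ge1$.*

*Proof.* (i) For each unit vector $v$, the equation
$$(1-\|Sv\|^2)t^2-2t\langle g,Sv\rangle=\|g\|^2\tag{4.2}$$
has exactly one positive root $t(v)$, and this root is smooth in $v$. Equation (4.2) says that $u(v)=g/t(v)+Sv$ is a unit vector. If $Q$ produces $v$, then $w=g+\|w\|Sv$, so $w=t(v)u(v)$ and $Qu(v)=v$. Conversely, if $Qu(v)=v$, then $t(v)u(v)$ solves the loop.

(ii) The differential $du$ is orthogonal to $u$ and differs from $S\,dv$ by a multiple of $g=t(u-Sv)$. Thus $du=S'dv$. Differentiating $Qu(v)=v$ now gives
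$$(E-Q'S')\,dv=(dQ)u.$$
The linear map $dQ\mapsto(dQ)u$ sends the tangent space at $Q$ onto $v^\perp$. By orthogonal invariance, its normal Jacobian depends only on the dimension. So the smooth map $Q\mapsto v$ has normal Jacobian proportional to $1/Z$. Here $Z>0$ because $\|Q'S'\|<1$.

By (i), all fibres of this map are isometric to $O(\dim X-1)$. The coarea formula shows that the joint law of $(v,Q')$ is proportional to $Z$ times the law under which $v$ is uniform and $Q'$ is uniform given $v$.

It remains to check that $Z$ has mean one on every fibre. The uniform law of $Q'$ is unchanged by left multiplication with a diagonal matrix $D$ of independent random signs. For any square matrix $B$, expansion in principal minors gives $\mathbb E\det(E-DB)=1$. This proves (ii).

(iii) Let $d=\dim X'$. On the convex set $\|Q'\|\le1$ we have $\|(E-Q'S')^{-1}\|\le1/\delta$. Hence $\log Z$ is $\sqrt d/\delta$-Lipschitz in the Frobenius norm. On each component of the set of isometries, $\mathbb EZ\le2$, so $\mathbb E\log Z\le\log2$. The consequence of (4.1) gives $\mathbb EZ^s\le2^se^{Cs^2/\delta^2}$ on each component. □

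We now hide $Q$ in a subspace of dimension about $m$ and put a known rotation on its complement. This rotation is responsible for the factor $\sqrt{m/n}$.

**Problem 2.** Assume $\chi\ge4$ and normalize $L=4$, so that $\sigma=4/\kappa$. Put
$$\omega=\sqrt a,\qquad\gamma=\sigma+\omega\le2\omega,\qquad q=\frac\omega\gamma,\qquad\delta=1-q=\frac4{\chi+4}.$$
Choose $N\in\{m-1,m\}$ with $n-N$ even. Let $V\in\mathbb R^{n\times N}$ and $K\in\mathbb R^{n\times n}$ satisfy
$$V^TV=E,\qquad K^T=-K,\qquad KV=0,\qquad K^2=VV^T-E.\tag{4.3}$$
Fix $p_0\in\mathbb R^N$ with $\|p_0\|=\sqrt\delta/3$. For $Q\in O(N)$ define
$$F(x)=(\gamma E+K-\omega VQV^T)x-\gamma Vp_0.$$

This map satisfies (1.2), since $\gamma-\omega=\sigma$ and $\gamma+1+\omega\le4$. Its zero is $x^*=Vw^*$, where $w^*$ solves the *target loop* $(p_0,qE)$. Everything except $Q$ may be disclosed to the method.

Consider a call $(\mathcal A,\mu,r)$. Let $G$ be the inverse of $((\gamma+\mu)E+K)_{\mathcal{II}}$, padded with zeros to order $n$. Then $\|G\|\le1/(\gamma+\mu)$. Let $z_0$ solve (2.1) with $Q$ replaced by $0$. The true solution is $z=z_0+\omega GVQw$, where $w=V^Tz$ solves the loop
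$$g=V^Tz_0,\qquad S=\omega V^TGV.\tag{4.4}$$
Both $z$ and $F(z)$ are known functions of $Qw$.

**Lemma 4.5.** *If $a^2N\ge C$, there are $V$ and $K$ satisfying (4.3) such that every call has*
$$\|S\|_F^2\le\big(1-\tfrac1{1600}\big)N.$$

*Proof.* If $\mathcal I=\emptyset$, then $S=0$. Otherwise let $\ell=|\mathcal A|$ and $\alpha=\ell/n\ge a$, and let $P$ be the coordinate projection onto $\mathcal A$. We first find $V$ and $K$ such that, for all these sets,
$$\tfrac12\alpha N\le\|PV\|_F^2\le\tfrac32\alpha N,\qquad\|V^TPV\|_F\le\tfrac52\alpha\sqrt N,\qquad\|PKPV\|_F\le\tfrac52\alpha\sqrt N.\tag{4.5}$$

Take any $V_0,K_0$ satisfying (4.3), and put $V=UV_0$ and $K=UK_0U^T$ with $U$ uniform on $SO(n)$. Then $\tilde P=U^TPU$ is a uniform orthogonal projection of rank $\ell$. For a column $u$ of $V_0$, write
$$\tilde Pu=\zeta u+\sqrt{\zeta-\zeta^2}\,u',\qquad\mathbb E\zeta=\alpha,\qquad\mathbb E\zeta^2=\frac{\ell(\ell+2)}{n(n+2)}\le3\alpha^2.$$
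Given $\zeta$, the vector $u'$ is uniform on the unit sphere of $u^\perp$. Given $\zeta$ and $u'$, the restriction of $\tilde P$ to $\{u,u'\}^\perp$ is a uniform projection of rank $\ell-1$. Since $K_0u=0$ and $K_0u'\perp u,u'$, we get
$$\mathbb E\|V_0^T\tilde Pu\|^2\le3\alpha^2+\alpha\frac{N-1}{n-1}\le4\alpha^2,\qquad\mathbb E\|\tilde PK_0\tilde Pu\|^2\le\alpha\frac{\ell-1}{n-2}\le2\alpha^2.$$
Thus $\|PV\|_F^2/\sqrt N$ has mean $\alpha\sqrt N$, while $\|V^TPV\|_F$ and $\|PKPV\|_F$ have means at most $2\alpha\sqrt N$. All three are 3-Lipschitz functions of $U$.

By (4.1), the bounds (4.5) fail for a given set with probability at most $6e^{-cn\alpha^2N}\le6e^{-cna^2N}$. There are at most $2^n$ sets. If $a^2N$ is large enough, some $U$ therefore works for all of them. Fix this $U$.

If $\mu\ge\gamma$, then $\|S\|\le1/2$ and we are done. Otherwise $\lambda=\gamma+\mu\le4\sqrt\alpha$. Put
$$D=GV,\qquad W=V-\lambda D,\qquad H=KD-W.$$
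The definition of $G$ gives $PD=0$ and $H=PH$. Hence $\langle W,D\rangle=\langle KD-H,D\rangle=0$ in the Frobenius inner product, and
$$\|S\|_F^2\le\lambda^2\|D\|_F^2=N-\|W\|_F^2.\tag{4.6}$$

Since $KV=0$, we have $\lambda H=-KW-\lambda W$, so $\|\lambda H\|_F\le5\|W\|_F$. Multiplying this identity by $K$ and using (4.3) gives
$$W=KP(\lambda H)+VV^TW+\lambda KW.$$
Take the inner product with $PV=PW$. By (4.5),
$$\tfrac12\alpha N\le\big(5\|PKPV\|_F+\|V^TPV\|_F+4\sqrt\alpha\,\|PV\|_F\big)\|W\|_F\le20\alpha\sqrt N\,\|W\|_F.$$
Thus $\|W\|_F^2\ge N/1600$, and (4.6) completes the proof. □

**Theorem 4.6.** *There is an absolute constant $C_0$ with the following property. Suppose that $\chi\ge C_0$, that $m\ge C_0\kappa^4(k+2)^2$, and that $\Omega$ contains the unit ball. For every randomized method with $k$ calls there is an instance of Problem 2 with $\|x^*\|\le1$ on which, with probability at least $9/10$,*
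$$\|\hat x-x^*\|\ge\tfrac1{18}e^{-C_0k/\chi}.$$

*Proof.* Put $\eta=10^{-4}$. We have $a\ge\kappa^{-2}$ and $1/\kappa\le\delta\le4/\chi$. For large $C_0$, Lemma 4.5 therefore applies, and
$$\delta\le\frac{\eta^2}{10},\qquad\frac k{N-k}\le\frac\delta2,\qquad N\ge\frac{C_0(k+2)^2}{2\delta^4}.\tag{4.7}$$
Take $V$ and $K$ from that lemma, let $Q$ be uniform on $O(N)$, and fix the seed of the method.

*Step 1: the history.* We define pairs $(u_j,v_j)$ with $Qu_j=v_j$. At stage $j\le k$, deflate the loop (4.4) of the $j$th call by the earlier pairs, in order, and denote the result by $(g,S)$. If $g=0$, its solution is zero and the answer is already determined. In that case replace it by a loop with $g\ne0$ and $S=0$, chosen by a fixed rule. Let $(u_j,v_j)$ be the pair that Lemma 4.4 associates with $(g,S)$. At a final stage $k+1$, do the same with the target loop.

By Lemmas 4.3(ii) and 4.4(i), the history $h=(v_1,\dots,v_j)$ determines the answers up to stage $j$ and the vectors $u_1,\dots,u_j$. The matrices producing $h$ are exactly those with $Qu_i=v_i$ for $i\le j$. Let $\mathbb P_h$ be the uniform law on this set.

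Let $(p_j,T_j)$ be the target loop after $j$ deflations. The output $\hat x$ is a function of $v_1,\dots,v_k$. Define $\xi$ so that $p_k+\xi$ is the orthogonal projection of $V^T\hat x$ onto $\{u_1,\dots,u_k\}^\perp$.

Write $(p,T)=(p_{j-1},T_{j-1})$ and $v=v_j$. Call stage $j$ *good* if
$$\|Tv\|^2\ge1-3\delta,\qquad|\langle p,Tv\rangle|\le\delta\|p\|,\tag{4.8}$$
and in addition
$$\|Sv\|\le1-2\eta,\qquad|\langle g,Tv\rangle|\le\delta\|g\|\qquad\text{if }j\le k,\tag{4.9}$$
$$|\langle\xi,Tv\rangle|\le\delta\|\xi\|\qquad\text{if }j=k+1.\tag{4.10}$$

*Step 2: all stages are likely to be good.* Fix a history $h$ of length $j-1$. Under $\mathbb P_h$, the vector $v$ is uniform on the unit sphere of a space of dimension $N-j+1$.

By Lemma 4.3(i), $T$ equals $qE$ on a subspace of dimension at least $N-2(j-1)$. With (4.7), this gives $\mathbb E\|Tv\|^2\ge1-5\delta/2$. For $j\le k$, Lemmas 4.3(i) and 4.5 give
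$$\mathbb E\|Sv\|^2\le\frac{(1-1/1600)N+k}{N-k}\le1-\frac1{1600}+\delta\le(1-2\eta)^2-\delta.$$
The other conditions concern linear functions of $v$, which have mean zero. By (4.1), stage $j$ is bad with $\mathbb P_h$-probability at most $\pi=\min\{1,Ce^{-cN\delta^2}\}$.

Let $\beta_i$ be the supremum, over histories $h$ with $i$ stages remaining, of the $\mathbb P_h$-probability that some remaining stage is bad. By Lemma 4.4(ii), conditioning $\mathbb P_h$ on the next vector $v$ gives the law with density $Z$ relative to $\mathbb P_{(h,v)}$. Hölder's inequality and Lemma 4.4(iii), with $s=k+2$, yield
$$\beta_0=0,\qquad\beta_i\le\pi+\Lambda\beta_{i-1}^{1-1/s},\qquad\Lambda=2e^{Cs/\delta^2}.$$
By induction, $\beta_i\le(2\Lambda)^i\pi^{(1-1/s)^i}$. Since $(1-1/s)^{k+1}\ge1/e$,
$$\beta_{k+1}\le\exp\big(C(k+2)^2/\delta^2-cN\delta^2\big)\le1/20,$$
where the last inequality follows from (4.7) for large $C_0$.

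*Step 3: a good stage makes little progress.* Let stage $j\le k$ be good. We have $u_j=g/t+Sv$ with $\|g/t\|\le2$. By (4.9),
$$\langle u_j,Tv\rangle\le2\delta+1-2\eta\le1-\eta.$$
Hence $\theta=\langle u_j,p\rangle/(1-\langle u_j,Tv\rangle)$ satisfies $|\theta|\le\|p\|/\eta$. Deflation gives $p_j+\theta u_j=p+\theta Tv$ with $p_j\perp u_j$. Using (4.8),
$$\|p_j\|^2\ge\|p\|^2-2\delta|\theta|\,\|p\|-3\delta\theta^2\ge(1-5\delta/\eta^2)\|p\|^2.$$
If the first $k$ stages are good, then
$$\|p_k\|\ge\tfrac13\sqrt\delta\,e^{-5k\delta/\eta^2}>0.\tag{4.11}$$

*Step 4: the error.* Suppose that all stages are good. By Lemma 4.3(ii), the projection of $w^*$ onto $\{u_1,\dots,u_k\}^\perp$ is $p_k+tT_kv$, where $v=v_{k+1}$ and $t$ is the norm of this projection. Equations (4.2) and (4.8) give
$$\|p_k\|^2\le3\delta t^2+2\delta t\|p_k\|,$$
so $t\ge\|p_k\|/(3\sqrt\delta)$. By (4.8) and (4.10), the distance from $T_kv$ to $\operatorname{span}(\xi)$ is at least $(1-3\delta-\delta^2)^{1/2}\ge1/2$. With (4.11), we obtain
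$$\|\hat x-x^*\|\ge\|\xi-tT_kv\|\ge\frac t2\ge\frac1{18}e^{-20k/(\eta^2\chi)}.\tag{4.12}$$

*Step 5: the norm of the solution.* Apply Lemma 4.4 directly to $(p_0,qE)$. Now $t=\|x^*\|$ and the associated $v$ is uniform. By (4.1), $|\langle p_0,v\rangle|\le\delta\|p_0\|$ with probability at least $19/20$. On this event (4.2) gives
$$\delta t^2\le(1-q^2)t^2\le\|p_0\|^2+2\delta t\|p_0\|\le\delta\big(\tfrac19+\tfrac23t\big),$$
so $t\le1$.

For every seed, therefore, both $\|x^*\|\le1$ and (4.12) hold with probability at least $9/10$ over $Q$. Fubini's theorem gives one $Q$ for which both hold with probability at least $9/10$ over the seed. Taking $C_0\ge20/\eta^2$ finishes the proof. □

**Theorem 4.7.** *The following estimates hold with absolute constants.*

*(i) If $\kappa\ge2$ and $0<\varepsilon\le1/2$, then $T_{\rm det}=\Theta(\min\{m,\kappa\log(1/\varepsilon)\})$.*

*(ii) If $\chi\ge C$, $0<\varepsilon\le1/\chi$ and $m\ge C\kappa^6\log^2(1/\varepsilon)$, then*
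$$T_{\rm ran}=\Theta\big(\kappa\sqrt{m/n}\,\log(1/\varepsilon)\big),\qquad T_{\rm det}/T_{\rm ran}=\Theta\big(\sqrt{n/m}\big).$$

*Proof.* (i) The upper bound is Lemma 3.3. Let $k=T_{\rm det}$, which is at least 1. By Theorem 4.1, either $2k+1\ge m$ or
$$k+1\ge\frac{\log(1/\varepsilon)}{\log((\kappa+1)/(\kappa-1))}\ge\frac\kappa4\log(1/\varepsilon).$$

(ii) If $a\le1/100$, Theorem 3.2 and Markov's inequality give $T_{\rm ran}=O(\chi\log(\chi/\varepsilon))=O(\chi\log(1/\varepsilon))$. If $a>1/100$, then $\kappa<10\chi$ and Lemma 3.3 gives the same bound.

For the lower bound we may assume $k=T_{\rm ran}\le\chi\log(1/\varepsilon)$. Since $\chi\le\kappa$, Theorem 4.6 applies when $C$ is large. It gives $k\ge(\chi/C_0)\log(1/(18\varepsilon))$, which has the required order because $\varepsilon\le1/C$. The ratio follows from (i), as $m\ge\kappa\log(1/\varepsilon)$. □

**Remark 4.8.** Since $\|F(\hat x)\|\ge\sigma\|\hat x-x^*\|$, we also get lower bounds for the merely monotone $L$-Lipschitz maps of [1], with $\|x^*\|\le1$ and $k\ge1$ calls. Taking $\kappa=2k+3$ in Theorem 4.1 gives a worst-case residual of at least $L/(e(2k+3))$ for deterministic methods, if $2k+2\le m$. Taking $\chi=C_0k$ in Theorem 4.6 gives a residual of at least $cL\sqrt{m/n}/k$, with probability at least $9/10$, for randomized methods, if $m\ge C(n/m)^2k^6$.

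## 5. Conclusions

We have measured what is lost when the Newton system of a strongly monotone equation is replaced by black-box subsystems that omit $m$ variables. During its first $m/2-1$ calls, no deterministic method has a better worst-case order than the extragradient method, whatever its index rule, shifts and matrices. Drawing the omitted variables at random saves a factor of order $\sqrt{n/m}$, and in the range of Theorem 4.7(ii) no method saves more.

Some questions remain. The constants in Theorem 4.6 are large, and we do not know the randomized complexity when $m$ is below $\kappa^6\log^2(1/\varepsilon)$ in order or when $\chi$ is small. Our hard problems are nonsymmetric, so they do not determine the optimal order for gradient maps. Nor do our bounds exclude eventual superlinear convergence on a fixed problem, for example once the active bounds have been identified exactly.
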